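\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bD}{\overline{\mathbb D}}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\tA}{\widetilde A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{\bf Infinite-Horizon Linear-Quadratic Stackelberg Games:\\ Strongly Time-Consistent Open-Loop Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} The open-loop Stackelberg solution is in general time-inconsistent. This paper asks whether a leader who cannot commit, and who never reacts to the state, can still follow a plan that is optimal for her after every history and at every state. We treat discrete-time linear-quadratic games on the infinite horizon, with unconstrained controls, an invertible state matrix, and definiteness, rank and controllability assumptions. The plan is supplemented by a finite-dimensional, linear, time-invariant rule that amends it after the leader's own deviations. A rank condition is shown to be necessary and sufficient for a plan to become strongly time-consistent in this way. Under an observability condition such plans are dense, so the leader can come arbitrarily close to her Stackelberg cost. Under a further spanning condition, no strongly consistent rule of this class attains that cost from all initial states. Moreover, every rule that comes close, even a weakly consistent one, lets the follower's expectations grow exponentially under some persistent deviation. Both conditions hold for almost all weights of the leader when the follower's closed-loop eigenvalues are distinct.

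\section{Introduction}

Dynamic Stackelberg games have two classical solutions, both going back to Simaan and Cruz \cite{SC}. In the open-loop solution the leader announces her whole control sequence at the start. She needs no measurement of the state, but later she would like to announce something else \cite{Kydland}. In the feedback solution she leads one stage at a time. This solution stays optimal after every history and is called strongly time-consistent \cite{BO}. It requires the current state, however, and it gives up the leader's influence on the follower's expectations.

Several works treat the leader's problem by the method of Strotz \cite{Strotz}, as a game among her successive selves. Moon and Yang \cite{MY} study adapted open-loop equilibria of mean-field Stackelberg games. Wang, Yong and Zhou \cite{WYZ} study controlled forward-backward equations. L\"u, Ma and Wang \cite{LMW} show that closed-loop equilibria of this kind reproduce the feedback solution. Our starting point is the work of Ni, Liu and Zhang \cite{NLZ} on the deterministic linear-quadratic (LQ, for short) game with a finite horizon. They test a control against changes at a single instant, keeping the leader's later controls fixed. They aim at weak time consistency, that is, consistency along the equilibrium path. They also suggest that an open-loop solution is likely to be less consistent than a feedback one, and leave this for further study. Indeed, open-loop equilibria are known to be subgame perfect mainly in special classes, such as linear-state games, where the state drops out of the players' incentives \cite{Fershtman,DJLS}.

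Another line of work lets expectations depend on the past. Trigger strategies sustain good plans when the leader is patient enough \cite{Abreu,CK}, and continuous strategies can replace triggers in repeated games \cite{FS}. Closest to this paper is the work of Hahn \cite{Hahn1,Hahn2}. He introduces linear non-Markovian equilibria of LQ rational-expectations models, and shows for a large class of them that one such equilibrium implements the commitment solution. There the private sector is described by expectational equations, and the policy maker is not required to ignore the state.

Three questions remain. Firstly, can a strategy that never reacts to the state be strongly time-consistent in an ordinary LQ game? Secondly, how much of the Stackelberg advantage can it keep? Thirdly, what must happen off the equilibrium path? We answer them for linear strategies on the infinite horizon. The key observation is that an open-loop leader still remembers her own actions. Her strategy may therefore say how a departure from the plan is to be made up later. Under assumption (A1) below, the contributions are as follows.

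\begin{itemize}
\item[1.] A rank condition characterizes the plans that a finite-dimensional, linear, time-invariant make-up rule can render weakly or strongly time-consistent (Theorem \ref{T-iff}). All deviations are allowed, including infinitely repeated and destabilizing ones.

\item[2.] Under the observability condition (A2), strongly time-consistent open-loop plans are dense among all square-summable plans (Theorem \ref{T-dense}). So the infimum of the leader's cost is her Stackelberg cost, and no patience is needed. With additive noise, such a deterministic plan remains optimal even if the leader can observe the noisy state (Corollary \ref{C-noise}).

\item[3.] Under the spanning condition (A3), exactly one rule of this class makes the Stackelberg plan weakly consistent. If (A2) also holds, none makes it strongly consistent (Theorem \ref{T-exact}).

\item[4.] Under (A3), rules that avoid explosive expectations stay a fixed distance from the Stackelberg cost, whatever their dimension. Under a small-gain condition they cannot use memory at all (Theorem \ref{T-gap}).
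\end{itemize}

The positive results use the infinite horizon and the absence of control constraints. The negative results do not cover nonlinear or time-varying rules.

Section 2 introduces the game. Section 3 gives the solution concept and the results, which are proved in Section 4. Section 5 contains a numerical example, and Section 6 concludes.

\emph{Notations.} A sequence $(a_k)_{k\ge0}$ is identified with the power series $a(z)=\sum_k a_kz^k$. Multiplication by $z$ is the delay, and $\sigma$ is the left shift, $(\sigma a)_k=a_{k+1}$. Operators act on matrices of sequences column by column. The closed unit disc is $\bD$, and ``the circle'' is its boundary. The ring of real rational functions without poles in $\bD$ is $\cR$. A real square-summable sequence has entries in $\cR$ if and only if its shifts span a finite-dimensional space. We write $a^\sim(z)=a(1/z)^T$. A matrix is stable if its spectral radius is less than one.

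\section{Stackelberg game}

Consider the system and cost functionals
\begin{gather}
X_{k+1}=AX_k+B_1u_k+B_2v_k,\qquad X_0=x\in\R^n,\label{sys}\\
J_i=\sum_{k=0}^\infty\big(X_k^TQ_iX_k+u_k^TR_iu_k+v_k^TW_iv_k\big),\qquad i=1,2,\label{cost}
\end{gather}
with nonnegative definite weights. The follower chooses $u$ to minimize $J_1$. The leader chooses $v$, with $v_k\in\R^m$, to minimize $J_2$. We write $\ell^2$ for the square-summable sequences in $\R^m$. A discount factor $\delta$ is absorbed by multiplying $A,B_1,B_2$ by $\delta^{1/2}$ and the variables at time $k$ by $\delta^{k/2}$. All assumptions and conclusions then refer to the rescaled game.

Let $P$ be the stabilizing solution of the follower's Riccati equation, with
\begin{gather*}
P=Q_1+A^TPA-H^TMH,\qquad M=R_1+B_1^TPB_1,\qquad H=M^{-1}B_1^TPA,\\
\tA=A-B_1H,\qquad S=B_1M^{-1}B_1^T.
\end{gather*}
The following is assumed throughout.

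\begin{itemize}
\item[(A1)] $Q_1,Q_2,R_1,W_2$ are positive definite, $A$ is invertible, $B_1,B_2$ have full column rank, and the pairs $(A,B_1)$ and $(\tA^T,PB_2)$ are controllable.
\end{itemize}

Then $\tA=(I+B_1R_1^{-1}B_1^TP)^{-1}A$ is stable and invertible. By standard LQ theory, the follower's best response to $v\in\ell^2$ is
\begin{equation}\label{resp}
u_k=-HX_k-M^{-1}B_1^T\psi_k,\qquad X_{k+1}=\tA X_k+B_2v_k-S\psi_k,
\end{equation}
where his anticipation of the leader is
\begin{equation}\label{psi}
\psi_k=\psi_k(v)=\sum_{j\ge0}(\tA^T)^jPB_2v_{k+j}.
\end{equation}
The resulting trajectory $p=(X,u,v)$ is linear in $(x,v)$, and we write it as $p=\Phi x+\cT v$. These trajectories form a $\sigma$-invariant space $\mathcal K$, and $\sigma\Phi=\Phi\tA$. For $x=0$,
\begin{equation}\label{gen}
(zI-\tA^T)\psi(z)=zPB_2v(z)-\tA^T\psi_0,\qquad (I-z\tA)X(z)=z\big(B_2v(z)-S\psi(z)\big).
\end{equation}

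Put $\bQ=\mathrm{diag}(Q_2,R_2,W_2)$ and $\langle p,p'\rangle=\sum_kp_k^T\bQ p'_k$, so that $J_2=\|p\|^2$. By (A1), this norm is equivalent to the usual one on solutions of (\ref{sys}). In particular, a trajectory with finite $J_2$ is square-summable. For complex sequences the pairing is extended bilinearly and the norm in the Hermitian way. Note that $\langle p,zp'\rangle=\langle\sigma p,p'\rangle$.

The open-loop Stackelberg trajectory $s(x)$ minimizes $\|\Phi x+\cT v\|$ over $v\in\ell^2$. Thus $s(x)\perp\cT\ell^2$, and with $J^s(x)=\|s(x)\|^2$ we have
\begin{equation}\label{loss}
\|p\|^2=J^s(x)+\|p-s(x)\|^2\qquad\text{for all }p=\Phi x+\cT v.
\end{equation}
Its time inconsistency means that in general $\sigma^ks(x)\ne s(X_k)$.

Following Kydland and Prescott \cite{KP}, we now regard $\psi$ as a state. Consider the regulator problem of minimizing $J_2$ subject to (\ref{resp}) and
\begin{equation}\label{forward}
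\psi_{k+1}=(\tA^T)^{-1}(\psi_k-PB_2v_k),\qquad (X_0,\psi_0)\text{ given}.
\end{equation}

\begin{lemma}\label{L-reg}
This problem has a stabilizing optimal feedback $v_k=K_1X_k+K_2\psi_k$. Let $\cS$ be the $2n$-dimensional space of its optimal trajectories. Let $\Theta^\circ$ be the transfer matrix from $e$ to $(X,u,v)$ under $v_k=K_1X_k+K_2\psi_k+e_k$, and let $w^\circ$ be its $v$-block. Then the following hold.
\begin{itemize}
\item[i)] $\Theta^\circ\ell^2=\{\cT v:\psi_0(v)=0\}$, and $\mathcal K$ is the orthogonal sum of $\cS$ and $\Theta^\circ\ell^2$. The space $\cS$ is $\sigma$-invariant and contains every $s(x)$ and the columns of $\sigma\Theta^\circ$.
\item[ii)] $D^\circ=\Theta^{\circ\sim}\bQ\Theta^\circ$ is constant and positive definite, and $\Theta^\circ$ has full column rank on $\bD$.
\item[iii)] $w^\circ(0)=I$, and $w^\circ$ is invertible on the circle. If $\lambda$ is an eigenvalue of $\tA$ of geometric multiplicity $r$, then $\dim\ker w^\circ(\lambda)\ge r$.
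\end{itemize}
\end{lemma}

Two further conditions are used only where stated.

\begin{itemize}
\item[(A2)] The pair $(K_1,\tA)$ is observable.
\item[(A3)] The continuations $\sigma^ks(x)$, $k\ge0$, $x\in\R^n$, span $\cS$.
\end{itemize}

Condition (A2) says that there is no $x\neq0$ from which $v\equiv0$ is the best plan with $\psi_0(v)=0$. For $n=1$, condition (A3) says exactly that the Stackelberg solution is time-inconsistent.

\begin{proposition}\label{P-gen}
Fix all data except $Q_2,W_2$, and suppose that $\tA$ has $n$ distinct eigenvalues. For every $Q_2>0$ outside finitely many proper affine subspaces, (A2) holds for all $W_2>0$ and (A3) holds for almost all $W_2>0$.
\end{proposition}

\section{Time-consistent open-loop solution}

\subsection{Definition}

From now on the leader has no power of commitment. At each time $k$ she chooses $v_k$ freely. The follower sees $X_k$ and $v_k$, and then chooses $u_k$.

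\begin{definition}
An open-loop scheme consists of real matrices $(F,E,C,Z)$, with $F$ stable of some order $d$, and the memory
\begin{equation}\label{scheme}
\zeta_0=Zx,\qquad \zeta_{k+1}=F\zeta_k+Ee_k,\qquad e_k=v_k-C\zeta_k .
\end{equation}
The leader's rule is $v_k=C\zeta_k$. The follower's rule is (\ref{resp}), with $\psi_k$ computed from the sequence $(v_k,C\zeta_{k+1},CF\zeta_{k+1},\dots)$. The plan of the scheme is the map $V:x\mapsto(CF^kZx)_{k\ge0}$, and its make-up rule is
$$w(z)=I+zC(I-zF)^{-1}E .$$
\end{definition}

Thus a deviation $e_k$ changes the control planned for time $k+j$ by $w_je_k$. The leader's rule uses only $x$ and her own past actions. If she obeys it, she plays the fixed sequence $Vx$, whatever happens to the state.

A pair $(X,\zeta)$ is called a position. Its outcome is the trajectory $\Phi X+\cT(CF^j\zeta)_{j\ge0}$ obtained when both players obey their rules. A position is reachable if it arises from some $(x,Zx)$ after finitely many arbitrary actions of the leader, with the follower obeying his rule.

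\begin{definition}\label{D-tc}
A scheme is consistent at a position if, starting there and against the follower's rule, $e\equiv0$ minimizes $J_2$ among all sequences $e$. It is
\begin{itemize}
\item[i)] weakly time-consistent if it is consistent at every reachable position;
\item[ii)] strongly time-consistent if it is consistent at every position in $\R^n\times\R^d$.
\end{itemize}
\end{definition}

\begin{remark}
The follower's rule is optimal after every history, because his actions do not affect the leader's. Hence a strongly time-consistent scheme is a subgame-perfect equilibrium of the game in which both players observe everything. The weak notion asks for more than the one in \cite{BO,NLZ}, since it also covers the leader's own past deviations.
\end{remark}

\subsection{Characterizations}

The two notions are treated together. Let $\cO$ be the span of the outcomes at all reachable positions in the weak case, and at all positions in the strong case.

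\begin{proposition}\label{P-ver}
For a scheme with make-up rule $w$, let $\Theta=\cT w$. The following statements are equivalent.
\begin{itemize}
\item[i)] The scheme is weakly (respectively, strongly) time-consistent.
\item[ii)] The columns of $\Theta$ are orthogonal to $\cO$, and $\Theta$ has full column rank on $\bD$.
\end{itemize}
In this case $D=\Theta^\sim\bQ\Theta$ is constant and positive definite. From a position with outcome $p\in\cO$, any sequence of deviations gives
\begin{equation}\label{square}
J_2=\|p\|^2+\sum_{k\ge0}e_k^TDe_k .
\end{equation}
\end{proposition}

Orthogonality rules out profitable single deviations, and the rank condition rules out profitable infinite ones. Since $\cO$ itself depends on $w$, statement ii) is nonlinear in $w$. The next theorem replaces it by a linear test on the plan alone.

For a linear map $V:\R^n\to\ell^2$, let $\cP$ be the span of all $\sigma^k(\Phi x+\cT Vx)$ in the weak case. In the strong case, add $\Phi\R^n$ to this span. Put
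$$\mathcal W=\{v\in\ell^2:\ \cT v\perp\cP\}.$$

\begin{theorem}\label{T-iff}
Under (A1), the following statements are equivalent.
\begin{itemize}
\item[i)] $V$ is the plan of a weakly (respectively, strongly) time-consistent scheme.
\item[ii)] $\cP$ is finite-dimensional, $\{v_0:v\in\mathcal W\}=\R^m$, and for every nonzero eigenvalue $\mu$ of $\sigma$ on $\cP$,
\begin{equation}\label{rank}
\dim\operatorname{span}_\C\{(\cT v)(\mu):v\in\mathcal W\}\ge m .
\end{equation}
\end{itemize}
\end{theorem}

By (\ref{psi}) and (\ref{gen}), the test involves only finitely many derivatives of $v(z)$ at finitely many points. It leads to the main existence result.

\begin{theorem}\label{T-dense}
Let (A1) and (A2) hold.
\begin{itemize}
\item[i)] There is a finite set $\Lambda\subset\C$ with the following property. If $F_0$ is stable and has distinct eigenvalues outside $\Lambda$, then every map $x\mapsto(C_0F_0^kZ_0x)_{k\ge0}$ is the plan of a strongly time-consistent scheme.
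\item[ii)] The plans of strongly time-consistent schemes are dense among the linear maps $\R^n\to\ell^2$.
\item[iii)] For every $\varepsilon>0$, some strongly time-consistent scheme has $J_2\le J^s(x)+\varepsilon|x|^2$ for all $x$.
\end{itemize}
\end{theorem}

Strong consistency survives noise. Add to (\ref{sys}) a term $\omega_k$ that is measurable with respect to $\mathcal F_{k+1}$, for some filtration $(\mathcal F_k)$. Assume $\mathbb E[\omega_k|\mathcal F_k]=0$ and $\sum_k\mathbb E|\omega_k|^2<\infty$. After rescaling, this covers noise of bounded variance when $\delta<1$.

\begin{corollary}\label{C-noise}
In this stochastic game, each rule of a strongly time-consistent scheme minimizes its player's expected cost against the other rule, from every position and among all adapted controls.
\end{corollary}

\subsection{About the Stackelberg solution}

We next ask whether $\varepsilon=0$ is possible in Theorem \ref{T-dense}.

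\begin{theorem}\label{T-exact}
Let (A1) hold.
\begin{itemize}
\item[i)] The Stackelberg plan is the plan of a weakly time-consistent scheme with make-up rule $w^\circ$.
\item[ii)] Under (A3), every weakly time-consistent scheme with the Stackelberg plan has make-up rule $w^\circ$.
\item[iii)] Under (A3), some strongly time-consistent scheme has the Stackelberg plan if and only if $K_1=0$. In particular, none does if (A2) also holds.
\end{itemize}
\end{theorem}

Part i) is the counterpart in our setting of Hahn's theorem \cite{Hahn2}, and no novelty is claimed for it.

Call a scheme \emph{forgiving} if $\det w(z)\ne0$ for $|z|<1$. To see what this means, start at the position $(0,0)$, and let the leader play $v_0$ once and zero ever after. Then $e=w^{-1}v_0$, and $C\zeta_k=-e_k$ for $k\ge1$. So a scheme fails to be forgiving exactly when, for some $v_0$, the action expected of her grows exponentially.

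By (\ref{resp}) and (\ref{gen}), there are rational matrices $L_1,L_2$ without poles on the circle such that
\begin{equation}\label{split}
(\cT v)(z)=L_1(z)v(z)+L_2(z)\psi_0(v).
\end{equation}
Let $\kappa$ be the supremum of $|\bQ^{1/2}L_2(z)\psi_0(v)|$ over $|z|=1$ and complex $v$ with $\|\cT v\|\le1$.

\begin{theorem}\label{T-gap}
Let (A1) hold.
\begin{itemize}
\item[i)] Under (A3) there is $c>0$, depending only on the game, such that every forgiving, weakly time-consistent scheme has $J_2\ge J^s(x)+c$ for some $x$ with $|x|=1$.
\item[ii)] If $\kappa<1$, every forgiving, weakly time-consistent scheme is memoryless: its outcome at a reachable position is a linear function of the state alone. For fixed undiscounted data, $\kappa\to0$ as $\delta\to0$.
\end{itemize}
\end{theorem}

\section{Proofs}

Three standard facts are used.

\begin{itemize}
\item[(F1)] A matrix over $\cR$ with full column rank on $\bD$ has a left inverse over $\cR$ \cite{Vid}.
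\item[(F2)] A real rational matrix that is finite and Hermitian positive definite on the circle can be written as $O^\sim O$, and also as $O'O'^\sim$, with $O,O'$ invertible over $\cR$ \cite{BF}.
\item[(F3)] An analytic set of dimension $j$, and also its image under a holomorphic map, is a countable union of complex submanifolds of dimension at most $j$ \cite{Chirka}.
\end{itemize}

\subsection{Proof of Lemma \ref{L-reg}}

The square-summable solutions of (\ref{resp}) and (\ref{forward}) satisfy (\ref{psi}), so they give exactly the elements of $\mathcal K$. Since $(\tA^T,PB_2)$ is controllable, one of them starts from any given $(X_0,\psi_0)$. If a solution has finite cost, then $X,u,v$ are square-summable. So is $B_1^T\psi$, and hence so is $\psi$, because $(B_1^T,(\tA^T)^{-1})$ is observable. The regulator problem is therefore stabilizable and detectable, and the feedback exists.

i) Given $p\in\mathcal K$, put $e=v-K_1X-K_2\psi\in\ell^2$. Then $p$ is the optimal trajectory from $(X_0,\psi_0)$ plus $\Theta^\circ e$. Hence $\Theta^\circ\ell^2$ consists of the elements of $\mathcal K$ with $X_0=0$ and $\psi_0=0$. These are the admissible variations, so they are orthogonal to $\cS$. The trajectory $s(x)$ is optimal for its own value of $\psi_0$, and so lies in $\cS$. The other claims follow from the feedback form.

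ii) By i), $\langle\Theta^\circ,\sigma^k\Theta^\circ\rangle=0$ for $k\ge1$. So $\Theta^{\circ\sim}\bQ\Theta^\circ$ is constant. It is at least $W_2$, since $w^\circ(0)=I$. Let $(X,u,v,\psi)(z)$ be the response to $e(z)\equiv a$, and suppose $\Theta^\circ(\mu)a=0$ with $\mu\in\bD$. Then (\ref{resp}) and (\ref{gen}) give $B_1^T\psi(\mu)=0$ and $(\mu I-\tA^T)\psi(\mu)=0$. By observability $\psi(\mu)=0$, whence $a=(v-K_1X-K_2\psi)(\mu)=0$.

iii) If $w^\circ(z)a=0$ with $|z|=1$, then (\ref{gen}) and (\ref{resp}) give $\Theta^\circ(z)a=0$, so $a=0$. If $\tA x=\lambda x$, then $0=x^T\psi_0(w^\circ)=x^TPB_2w^\circ(\lambda)$. By controllability, $x\mapsto x^TPB_2$ is injective on the eigenspace. This gives the bound on the kernel.

\subsection{Proof of Proposition \ref{P-gen}}

Let $\Omega=Q_2+H^TR_2H+\tA^T\Omega\tA$ and $\Xi=B_1M^{-1}R_2H-S\Omega\tA$. Let $p$ solve (\ref{resp}) from $X_0=0$ with arbitrary square-summable inputs $v,\psi$. Summation by parts gives
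\begin{equation}\label{pair}
\langle\Phi x,p\rangle=\sum_{k\ge0}(\tA^kx)^T\big(\tA^T\Omega B_2v_k+\Xi^T\psi_k\big).
\end{equation}
For each eigenvalue $\lambda$, take $\tA x_\lambda=\lambda x_\lambda$ and $\tA^Ty_\lambda=\lambda y_\lambda$ with $x_\lambda^Ty_\lambda=1$. We have $\lambda\ne0$ and $Sy_\lambda\ne0$, and $Q_2\mapsto\Omega$ is an affine bijection of the symmetric matrices. So $y_\lambda^T\Xi x_\lambda$ is a nonconstant affine function of $Q_2$. Fix $Q_2$ such that none of these $n$ numbers vanishes.

Let $\chi$ be the characteristic polynomial of $\tA$, and take $v=\chi(z)a$. Then $\psi_0(v)=0$, and (\ref{gen}) and (\ref{pair}) give
$$\langle\Phi x_\lambda,\cT v\rangle=\lambda\chi'(\lambda)\,(y_\lambda^T\Xi x_\lambda)\,x_\lambda^TPB_2a .$$
This is nonzero for some $a$. By Lemma \ref{L-reg}, $\Phi x_\lambda$ is not in the complexification of $\cS$, so $K_1x_\lambda\neq0$. This proves (A2).

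Suppose that (A3) fails. Then some nonzero $p\in\cS$ is orthogonal to all $\sigma^ks(x)$. Its initial state $X_0$ satisfies $\|s(X_0)\|^2=\langle p,s(X_0)\rangle=0$. Thus $p=\cT v$, and $\eta=\psi_0(v)\ne0$ by Lemma \ref{L-reg}. Put $d_k(\eta)=\cT(z^kv)-z^k\cT v$. This trajectory solves (\ref{resp}) with zero leader control, with $\psi_j=(\tA^T)^{k-j}\eta$ for $j<k$, and with $\psi_j=0$ for $j\ge k$. So it depends only on $\eta$, and it is orthogonal to every $s(x)$. Hence (A3) holds whenever the linear map
\begin{equation}\label{inj}
\eta\mapsto\big(\langle s(\cdot),d_k(\eta)\rangle\big)_{k=1,\dots,n}
\end{equation}
is injective.

This map depends on $W_2$ only through $s$. The dependence is real-analytic, since $s$ minimizes a uniformly convex quadratic functional that is affine in $W_2$. For $W_2=\tau I$ with $\tau\to\infty$, we have $s\to\Phi$. By (\ref{pair}), the $k$th component of (\ref{inj}) then tends to the vector $\gamma_k$ given by
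$$\gamma_0=0,\qquad\gamma_k=\Xi^T(\tA^T)^k\eta+\tA^T\gamma_{k-1}.$$
If $\gamma_1=\dots=\gamma_n=0$, then $\Xi^T(\tA^T)^k\eta=0$ for $k=1,\dots,n$. As $\Xi^Ty_\lambda\neq0$ for all $\lambda$, this forces $\eta=0$. So (\ref{inj}) is injective for large $\tau$, and by analyticity for almost every $W_2$.

\subsection{Proof of Proposition \ref{P-ver}}

Let $p$ be the outcome at the current position. After a deviation $e_0$, the expected trajectory is $p+\Theta e_0$. Its first entry is realized, and the outcome at the next position is $\sigma(p+\Theta e_0)$. Hence $\cO$ is $\sigma$-invariant and contains the columns of $\sigma\Theta$. Since $\cO$ is finite-dimensional, $\Theta$ has entries in $\cR$. By induction, a sequence $e$ produces the trajectory $p+\Theta e$, where the product is that of formal power series.

Let $\mathcal D$ be the linear space of those $\Theta e$ that are square-summable, with $e$ arbitrary. All other deviations have infinite cost. So i) is equivalent to $\cO\perp\mathcal D$.

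ii)$\Rightarrow$i). By (F1), $\Theta e$ is square-summable only if $e\in\ell^2$. For $p\in\cO$ we have $\langle p,z^k\Theta\rangle=\langle\sigma^kp,\Theta\rangle=0$. Hence $\cO\perp\mathcal D$.

i)$\Rightarrow$ii). The columns of $\Theta$ lie in $\mathcal D$, so they are orthogonal to $\cO$. In particular $\langle\Theta,\sigma^k\Theta\rangle=0$ for $k\ge1$. Thus $\Theta^\sim\bQ\Theta$ is a constant $D\ge W_2$, and $\Theta$ has full rank on the circle. It has full rank at $0$ because $w(0)=I$. Suppose $\Theta(\mu)a=0$ with $0<|\mu|<1$. Then
$$\Theta(z)\frac{a}{z-\mu}=\sum_{k\ge1}\mu^{k-1}\sigma^k\Theta a .$$
The real and imaginary parts of this sequence lie in $\cO$ by the right side, and in $\mathcal D$ by the left side. So they vanish, and $a=0$.

Formula (\ref{square}) follows from these orthogonality relations. Both of its sides are infinite when $e\notin\ell^2$.

\subsection{Proof of Theorem \ref{T-iff}}

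The main step is the following lemma. The linear-fractional construction in its proof is classical in Hankel approximation \cite{AAK,Glover}. What has to be added is the removal of all zeros from the disc.

\begin{lemma}\label{L-comp}
Let $b$ be a real polynomial with $b(0)=0$ and all roots in the open unit disc. Let $g$ be a matrix over $\cR$, of the same size as $\Theta^\circ$, with full column rank at the roots of $b$. Then there is a matrix $\Theta$ over $\cR$ such that
\begin{itemize}
\item[i)] $\Theta^\sim\bQ\Theta$ is constant, $\Theta$ has full column rank on $\bD$, and $\Theta(0)=g(0)$;
\item[ii)] $\Theta=g+\Theta^\circ h_1=gh_2+bh_3$ for some matrices $h_1,h_2,h_3$ over $\cR$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T=\Theta^\circ(D^\circ)^{-1/2}$, so that $T^\sim\bQ T=I$. Let $T^L$ be a left inverse of $T$ over $\cR$.

Suppose first that $g=Th$ with $h=T^Lg$. Then $h$ is invertible at the roots of $b$, so some real polynomial matrix $h_2$ satisfies $hh_2\equiv h(0)$ modulo $b$. In this case $\Theta=Th(0)$ has all the required properties. From now on assume $(I-TT^L)g\not\equiv0$.

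\emph{Step 1: a transversality statement.} Let $\mathbb D'\supset\bD$ be an open disc on which $g,T,T^L$ are analytic. Let $r_t(z)$ be an $m\times m$ matrix, holomorphic in $(t,z)$ on an open set $\mathcal U\subset\C^l\times\mathbb D'$, whose derivative in $t$ is onto $\C^{m\times m}$ at every point. We claim that, for almost every real $t$, the matrix $g+Tr_t$ has full column rank at all $z$ with $(t,z)\in\mathcal U$.

Indeed, a null vector $a\neq0$ at $z$ satisfies
$$\big((I-TT^L)g\big)(z)a=0,\qquad (T^Lg+r_t)(z)a=0 .$$
The first equation defines a proper analytic subset of the connected $m$-dimensional manifold $\mathbb D'\times\mathbb{CP}^{m-1}$. By (F3), this subset is a countable union of manifolds of dimension at most $m-1$. Over each of them, the second equation imposes $m$ independent conditions, because its derivative in $t$ is onto. So the solutions $(t,z,[a])$ form countably many complex manifolds of dimension at most $l-1$. By (F3), the corresponding $t$ lie in countably many submanifolds of $\C^l$ of positive codimension. Each of these lies locally in the zero set of a nonzero holomorphic function, and so meets $\R^l$ in a null set. This proves the claim.

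Apply the claim to $r_t=b(z)t$, with $t\in\C^{m\times m}$, on the set where $b(z)\ne0$. For some real $t$, the matrix $g+bTt$ has full column rank on all of $\bD$. Replacing $g$ by it changes neither the assertion nor $(I-TT^L)g$. So assume that $g$ has full column rank on $\bD$.

\emph{Step 2: making $\Theta^\sim\bQ\Theta$ constant.} Let $f=T^\sim\bQ g$, and choose $\gamma$ with $\gamma^2I>g^\sim\bQ g$ on the circle. By (F2), write
$$O^\sim O=\gamma^2I-g^\sim\bQ g+f^\sim f .$$
Choose a real finite Blaschke product $\beta$ such that $\beta f$ has entries in $\cR$, and put $N=\beta fO^{-1}$. Then $N^\sim N<I$ on the circle. Using (F2) again, define $O_1,O_2,\Gamma$ by
$$O_1O_1^\sim=I-NN^\sim,\qquad O_2^\sim O_2=I-N^\sim N,\qquad \Gamma=-O_2N^\sim(O_1^\sim)^{-1}.$$
Direct multiplication shows that $\left(\begin{smallmatrix}N&O_1\\O_2&\Gamma\end{smallmatrix}\right)$ is unitary on the circle. Since $O_2$ is invertible, $\Gamma$ is a strict contraction there. Choose a real finite Blaschke product $\varphi$ such that $\varphi/(\beta b)$ and $\varphi\Gamma$ have entries in $\cR$. For any $U\in\cR^{m\times m}$ with $U^\sim U=I$, put
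$$r_U=\frac{\varphi}{\beta}\,O_1U(I-\varphi\Gamma U)^{-1}O_2O,\qquad \Theta_U=g+Tr_U .$$
By the maximum principle, $r_U\in b\,\cR^{m\times m}$, and $r_U$ is bounded on $\bD$ uniformly in $U$. So $\Theta_U$ satisfies ii), and $\Theta_U(0)=g(0)$.

Let $Y=\beta(f+r_U)O^{-1}=N+\varphi O_1U(I-\varphi\Gamma U)^{-1}O_2$. At a point of the circle, take a vector $a$, and put $y=(I-\varphi\Gamma U)^{-1}O_2a$ and $y'=\varphi Uy$. Then $Ya=Na+O_1y'$ and $y=O_2a+\Gamma y'$. Hence $|Ya|^2+|y|^2=|a|^2+|y'|^2$. Since $|y'|=|y|$, the matrix $Y$ is unitary. Therefore
$$\Theta_U^\sim\bQ\Theta_U=g^\sim\bQ g-f^\sim f+(f+r_U)^\sim(f+r_U)=\gamma^2I .$$

\emph{Step 3: removing the zeros.} The matrix $\Theta_U$ has full rank on the circle. It also has full rank at the zeros of $\varphi/\beta$, where it equals $g$. By the Schwarz lemma, it has full rank on a disc $|z|\le\rho$, with $0<\rho<1$ independent of $U$. For the remaining points take
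$$U_t=e^{G_1}\mathrm{diag}(d_1,\dots,d_m)e^{G_2},\qquad d_j(z)=\prod_{i\le j}\frac{z-t_i}{1-t_iz},$$
where $t=(G_1,G_2,t_1,\dots,t_m)$ and $G_1,G_2$ are skew-symmetric.

Let $t$ be real and small, with $|t_i|<\rho$, and let $\rho<|z|<1$. We check that the complex derivative of $U_t(z)$ in $t$ is onto. Write $\Delta=\mathrm{diag}(d_j)$. Up to the two exponential factors, the variations are $G'\Delta+\Delta'+\Delta G''$, where $G',G''$ are arbitrary complex skew-symmetric matrices. The diagonal matrix $\Delta'$ is arbitrary too, because $(\partial\log d_j/\partial t_i)$ is triangular with nonzero diagonal entries
$$\frac{z^2-1}{(z-t_i)(1-t_iz)} .$$
For $i<j$, the $(i,j)$ and $(j,i)$ entries of the variation are $G'_{ij}d_j+G''_{ij}d_i$ and $-G'_{ij}d_i-G''_{ij}d_j$. They can be prescribed freely because $|d_j|<|d_i|$.

Where $\varphi/\beta\ne0$, the map $U(z)\mapsto r_U(z)$ has an invertible derivative. Indeed, the variation of $U(I-\varphi\Gamma U)^{-1}$ in the direction $U'$ is $(I-\varphi U\Gamma)^{-1}U'(I-\varphi\Gamma U)^{-1}$. So Step 1 applies on an open set containing all these pairs $(t,z)$. For almost every small real $t$, the matrix $\Theta_{U_t}$ has full column rank on $\bD$.
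\end{proof}

We now prove the theorem.

i)$\Rightarrow$ii). We have $\cP\subset\cO$, so $\cP$ is finite-dimensional. By Proposition \ref{P-ver}, the columns of $w$ lie in $\mathcal W$, and $\cT w$ has full rank on $\bD$. Together with $w(0)=I$, this gives ii).

ii)$\Rightarrow$i). The space $\mathcal W$ is closed and has finite codimension, so the polynomials in it are dense in it. Hence the spans in ii) are already attained on a finite-dimensional space of polynomials in $\mathcal W$. Among the $m$-tuples from that space, each of the finitely many rank conditions fails only on a proper algebraic subset. So there is a real polynomial matrix $\bar w$, with columns in $\mathcal W$ and $\bar w(0)=I$, such that $g=\cT\bar w$ has full column rank at every eigenvalue of $\sigma$ on $\cP$.

Let $b$ be $z$ times the minimal polynomial of $\sigma$ on $\cP$. Its roots lie in the open disc, because the elements of $\cP$ are square-summable. Take $\Theta$ from Lemma \ref{L-comp}. Since $\Theta=g+\Theta^\circ h_1$, Lemma \ref{L-reg} gives $\Theta=\cT w$ with $w\in\cR^{m\times m}$ and $w(0)=I$. For $p\in\cP$ we have $\langle p,z^kg\rangle=0$ and $\langle p,bh_3\rangle=\langle b(\sigma)p,h_3\rangle=0$. So $\Theta\perp\cP$. As $\Theta^\sim\bQ\Theta$ is constant, also $\Theta\perp\sigma^k\Theta$ for $k\ge1$.

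Take as memory space the span of all $\sigma^kVx$ and of the columns of all $\sigma^{k+1}w$, $k\ge0$. It is a finite-dimensional subspace of $\ell^2$. Put
\begin{equation}\label{real}
F=\sigma,\qquad E=\sigma w,\qquad Cv=v_0,\qquad Z=V .
\end{equation}
Then $F$ is stable, and the scheme has plan $V$ and make-up rule $w$. In the weak case, $\cO$ is spanned by $\cP$ and the columns of $\sigma^k\Theta$, $k\ge1$. The same holds in the strong case, because two elements of $\mathcal K$ with the same $v$ differ by an element of $\Phi\R^n$. Proposition \ref{P-ver} completes the proof.

\subsection{Proof of Theorem \ref{T-dense} and Corollary \ref{C-noise}}

Let $\Psi=(\cT I,\ \Theta^\circ)$, where $I$ stands for the sequence $(I,0,0,\dots)$. Let $\lambda$ be an eigenvalue of $\tA$ of geometric multiplicity $r$. By Lemma \ref{L-reg}, the range of $\Theta^\circ(\lambda)$ contains $r$ independent vectors with zero $v$-block. The $v$-block of $\cT I$ is $I$. Hence $\operatorname{rank}\Psi(\lambda)\ge m+r$. In particular, $\operatorname{rank}\Psi(z)\ge m+1$ for all but finitely many $z\in\bD$. Let $\Lambda$ consist of these exceptions, the point $0$, the eigenvalues of $\tA$, and the eigenvalues of $\sigma$ on $\cS$.

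i) We verify the strong case of Theorem \ref{T-iff} ii), working with complexified spaces. On $\Phi\C^n$ the shift acts as $\tA$. On $\cP/\Phi\C^n$ it has simple eigenvalues outside $\Lambda$. So $\sigma$ is invertible on $\cP$, and each eigenvalue $\mu$, of geometric multiplicity $r(\mu)$, satisfies
\begin{equation}\label{room}
\operatorname{rank}\Psi(\mu)\ge m+r(\mu).
\end{equation}
An eigenvector in $\cP\cap\cS$ has its eigenvalue in $\Lambda$, and so has the form $\Phi x$. But $\Phi x\in\cS$ implies $K_1\tA^kx=0$ for all $k$, and then $x=0$ by (A2). Thus $\cP\cap\cS=\{0\}$.

It follows that every linear functional on $\cP$ has the form
\begin{equation}\label{onto}
p\mapsto\langle p,z\Theta^\circ q\rangle,\qquad q\text{ a polynomial vector}.
\end{equation}
Indeed, if all of these vanish at $p$, then $\sigma p\in\cP\cap\cS$ by Lemma \ref{L-reg}, and so $p=0$. Consequently, for any $a\in\R^m$ we can choose $q$ such that $(\cT I)a-z\Theta^\circ q\perp\cP$. This gives an element of $\mathcal W$ with $v_0=a$.

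Now fix an eigenvalue $\mu$. Consider the vectors $y$ in the range of $\Psi(\mu)$ such that $p_0^T\bQ y=0$ for all $p\in\cP$ with $\sigma p=\mu p$. By (\ref{room}), they form a space of dimension at least $m$. Write such a vector as $y=h(\mu)$, where $h=\Psi a$ and $a$ is constant. For an eigenvector $p$ we have $\langle p,h\rangle=p_0^T\bQ h(\mu)=0$. So the functional $\langle\cdot,h\rangle$ on $\cP$ factors through $\sigma-\mu$. By (\ref{onto}), there is $q$ with
$$\langle p,h\rangle=\langle(\sigma-\mu)p,z\Theta^\circ q\rangle=\langle p,(z-\mu)z\Theta^\circ q\rangle,\qquad p\in\cP .$$
The trajectory $h-(z-\mu)z\Theta^\circ q$ lies in the range of $\cT$, is orthogonal to $\cP$, and takes the value $y$ at $\mu$. This proves (\ref{rank}).

ii) Finitely supported plans are dense, and they have the form in i) with $F_0$ nilpotent. An arbitrarily small real perturbation of $F_0$ makes its eigenvalues distinct and moves them off $\Lambda$.

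iii) Approximate the Stackelberg plan by ii), and use (\ref{loss}).

For the corollary, the follower faces a deterministic plan, so his rule is optimal by certainty equivalence. If the leader uses adapted deviations $e$, the trajectory is
$$p+\sum_kz^{k+1}\Phi\omega_k+\Theta e .$$
By (F1), her expected cost is finite only if $\sum_j\mathbb E|e_j|^2<\infty$. The term $\langle z^{k+1}\Phi\omega_k,z^j\Theta e_j\rangle$ vanishes for $j>k$, because $\Theta\perp\Phi\R^n$. For $j\le k$ it has mean zero. So the deviations raise her expected cost by $\sum_j\mathbb E\,e_j^TDe_j$.

\subsection{Proof of Theorem \ref{T-exact}}

i) Use (\ref{real}) with the Stackelberg plan and $w=w^\circ$. By Lemma \ref{L-reg}, all reachable outcomes lie in $\cS$, and $\Theta^\circ$ is orthogonal to $\cS$ and has full rank on $\bD$. Apply Proposition \ref{P-ver}.

ii) By (A3), $\cS\subset\cO$, so $\Theta=\cT w$ is orthogonal to $\cS$. By Lemma \ref{L-reg} and (F1), $\Theta=\Theta^\circ q$ with $q\in\cR^{m\times m}$ and $q(0)=I$. Since $\Theta$ has full rank on $\bD$, the matrix $q$ is invertible over $\cR$. From $q^\sim D^\circ q=D$ we get $q=(D^\circ)^{-1}(q^{-1})^\sim D$. So $q$ has no pole outside the disc either, including at infinity. Hence $q=I$ and $w=w^\circ$.

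iii) By ii) and Proposition \ref{P-ver}, strong consistency requires $\Theta^\circ\perp\Phi\R^n$. As $\Phi\R^n$ is $\sigma$-invariant, it is then orthogonal to $\Theta^\circ\ell^2$. So $\Phi\R^n\subset\cS$, which means $K_1=0$. Conversely, if $K_1=0$, all outcomes of the scheme in i) lie in $\cS$, and that scheme is strongly consistent.

\subsection{Proof of Theorem \ref{T-gap}}

i) Consider a weakly time-consistent scheme whose trajectory $p(x)$ satisfies $\|p(x)\|^2\le J^s(x)+\varepsilon^2$ for $|x|=1$. By (\ref{loss}), $\|p(x)-s(x)\|\le\varepsilon|x|$. Below, the constants in $O(\varepsilon)$ depend only on the game.

Put $\widehat\Theta=\Theta D^{-1/2}$ and $\widehat w=wD^{-1/2}$. By Lemma \ref{L-reg}, $\widehat\Theta=h+\Theta^\circ q$, where $q\in\cR^{m\times m}$ and the columns of $h$ are the projections of those of $\widehat\Theta$ on $\cS$. The shift is a contraction, so for real unit vectors $a,x$,
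$$|\langle ha,\sigma^ks(x)\rangle|=\big|\big\langle\widehat\Theta a,\sigma^k\big(s(x)-p(x)\big)\big\rangle\big|\le\varepsilon .$$
By (A3), finitely many of the $\sigma^ks(x)$ span $\cS$. Hence $h=O(\varepsilon)$ uniformly on $\bD$. Since $\widehat\Theta^\sim\bQ\widehat\Theta=I$, on the circle we obtain
$$q^\sim D^\circ q=I+O(\varepsilon),\qquad \widehat w=w^\circ q+O(\varepsilon).$$
By Lemma \ref{L-reg} iii), $(w^\circ q)^{-1}$ is uniformly bounded on the circle for small $\varepsilon$. Every matrix on the segment from $w^\circ q$ to $\widehat w$ is then invertible on the circle. By the argument principle, $\det\widehat w$ has as many zeros in the open disc as $\det w^\circ\det q$. The latter vanishes at every eigenvalue of $\tA$. So the scheme is not forgiving once $\varepsilon$ is below a constant that depends only on the game.

ii) Suppose $w(z)a=0$ with $|z|=1$. By (\ref{split}), $\Theta(z)a=L_2(z)\psi_0(wa)$. So $a^*Da\le\kappa^2a^*Da$, and $a=0$. As the scheme is forgiving, $w$ is therefore invertible over $\cR$.

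Let $p=\cT v\in\cO$ have initial state zero, and put $e=-w^{-1}v$, which has entries in $\cR$. Fix $z$ on the circle, and let $a=e(z)$, regarded as a constant vector. By (\ref{split}),
$$(p+\Theta e)(z)=L_2(z)\,\psi_0(v+wa).$$
Using the definition of $\kappa$ and $\Theta\perp p$, we get
$$\big|\bQ^{1/2}(p+\Theta e)(z)\big|^2\le\kappa^2\|p+\Theta a\|^2=\kappa^2\big(\|p\|^2+e(z)^*De(z)\big).$$
Integrate over the circle and compare with (\ref{square}). Since $\kappa<1$, we find $p=0$. Thus an element of $\cO$ is determined by its initial state.

Finally, as $\delta\to0$, the matrix $P$ stays bounded and $\tA\to0$. By (\ref{gen}), $L_2\to0$ uniformly on the circle. The ratio $|\psi_0(v)|/\|\cT v\|$ stays bounded because $W_2>0$. Hence $\kappa\to0$.

\section{Numerical Example}

\begin{example}
Let $A=B_1=B_2=R_1=W_2=1$, $Q_1=1/2$, $Q_2=4$ and $R_2=W_1=0$. Find a strongly time-consistent scheme whose cost is close to the Stackelberg cost.
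\end{example}

\emph{Solution.} All decimals below are rounded. Here $P=1$, $H=\tA=1/2$ and $u_k=-(X_k+\psi_k)/2$. The Stackelberg plan and its cost are
$$v_k=\big(0.1640\cdot0.7991^k-0.6965\cdot0.1470^k\big)x,\qquad J^s(x)=4.5324\,x^2 .$$
Both modes of $\cS$ occur in this plan, and neither equals $1/2$. So (A2) and (A3) hold, and this plan cannot be made strongly time-consistent by any scheme.

We look for a second-order rule $w$ with $w(1/2)=1/5$. Write $X(z)$ for the state block of $\Theta=\cT w$. Orthogonality of $\Theta$ to $\Phi$ means $X(1/2)=0$. Orthogonality to its own shifts means that $4|X|^2+|w|^2$ is constant on the circle. Solving these equations numerically gives $D=28.80$ and
$$w(z)=\frac{1-3.6128z+3.6797z^2}{1-0.9284z+0.1278z^2},\qquad
X(z)=\frac{z(1-2z)(0.9-0.9199z)}{(1-z/2)(1-0.9284z+0.1278z^2)} .$$
The zeros of $X$ are real and those of $w$ are not, so $\Theta$ has no zero. By Proposition \ref{P-ver}, this rule makes every combination of its two modes $0.7604^k$ and $0.1680^k$ strongly time-consistent. The best such plan is
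$$v_k=\big(0.1961\cdot0.7604^k-0.7288\cdot0.1680^k\big)x,\qquad J_2=4.5328\,x^2 .$$
For comparison, the memoryless weakly consistent solution $v_k=-0.6313X_k$ costs $4.6313\,x^2$. The zeros of $w$ have modulus $0.5213$, so our scheme is not forgiving, in line with Theorem \ref{T-gap}. \hfill$\square$

\section{Conclusion}

For infinite-horizon LQ Stackelberg games satisfying (A1) and (A2), an open-loop strategy can be as time-consistent as a feedback one, and it can keep almost all of the leader's advantage. When (A3) also holds, finite-dimensional linear time-invariant rules have two limits: strong consistency excludes the Stackelberg plan itself, and approaching it requires explosive expectations off the equilibrium path. The best cost achievable by forgiving rules when $\kappa\ge1$ remains open, as does the case of constrained controls.

\end{document}
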